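\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\threefield}[3]{$#1\mid#2\mid#3$}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\np}{p_{\#}}
\newcommand{\nr}{r_{\#}}

\title{Concurrency Constrained Scheduling with Few Job Lengths:
A Golden-Ratio Threshold for Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Concurrency Constrained Scheduling with Few Job Lengths}
\institute{}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
We study non-preemptive scheduling of $n$ jobs under a conflict graph, whose
edges forbid pairs of jobs to overlap in time. Bodlaender, Hermelin, and van
Leeuwen classified these problems with the treewidth of the conflict graph as
parameter. Without release times, the standard objectives are fixed-parameter
tractable (FPT) for bounded processing times and XALP-complete for unbounded
ones.

We strengthen both sides of this classification. Every sum or maximum of
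non-decreasing, efficiently computable job costs can be minimized in FPT time
parameterized by the treewidth and the numbers of \emph{distinct} processing
times and release times, even for binary input. We also locate the onset of
hardness. Allow $P(n)$ distinct processing times and $R(n)$ distinct release
times, for logspace computable $P$ and $R$, and let $\varphi$ be the golden
ratio. Then total completion time, maximum lateness, and total tardiness are
FPT parameterized by treewidth if $\varphi^{2P}\log(R\log n)$ is (effectively)
$o(\log n)$, and XALP-complete for unary input if it is $\Omega(\log n)$. For
the makespan, the threshold is at $P=(1+o(1))\log_{\varphi^2}\log n$ for
every~$R$.

\keywords{scheduling \and conflict graphs \and treewidth \and number of
numbers \and FPT \and XALP}
\end{abstract}

\section{Introduction}

An instance of concurrency constrained scheduling consists of jobs
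$1,\ldots,n$ and a \emph{conflict graph} $G$ on these jobs. Job $j$ has an
integer \emph{processing time} (or \emph{length}) $p_j\ge1$ and an integer
\emph{release time} $r_j\ge0$. A schedule gives each job an integer start time
$S_j$, and so a completion time $C_j=S_j+p_j$. It is \emph{feasible} if
$S_j\ge r_j$ for all $j$, and the intervals $[S_i,C_i)$ and $[S_j,C_j)$ are
disjoint for each edge $\{i,j\}$ of $G$. Any number of jobs may run at once.
In three-field notation this is \threefield{P_n}{conc,r_j\ge0}{\ast}.

The basic objectives are the makespan $C_{\max}=\max_jC_j$ and the total
completion time $\sum C_j$. Given due dates $d_j$, one also considers the
maximum lateness $L_{\max}=\max_j(C_j-d_j)$ and the total tardiness
$\sum T_j=\sum_j\max\{0,C_j-d_j\}$. Multiplying the term of job $j$ by a
weight $w_j$ gives $WC_{\max}$, $\sum w_jC_j$, $WL_{\max}$, and $\sum w_jT_j$.
We call these eight objectives \emph{standard}. Without release times, the two
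basic objectives give \textsc{Interval Chromatic Number} and
\textsc{Non-Preemptive Multichromatic Sum}.

\paragraph{Bounded treewidth conflict graphs:}
Let $tw$ be the treewidth of $G$, and suppose first that all release times are
zero. For unit jobs, Jansen~\cite{Jansen} minimized $\sum C_j$ in time
$(tw\log n)^{O(tw)}n^{O(1)}$. Halld\'orsson and Kortsarz~\cite{HK} obtained
$(p\cdot tw\log n)^{O(tw)}n^{O(1)}$ for lengths at most $p$. On trees,
$\sum C_j$ can be minimized in quadratic time for all lengths~\cite{Trees}.

The closest work is the dichotomy of Bodlaender, Hermelin, and van
Leeuwen~\cite{BHL}. They extended the two treewidth algorithms to all standard
objectives, and proved that each of these objectives is XALP-complete
parameterized by treewidth when the lengths are arbitrary unary numbers. For
unit jobs with release times, they proved that $C_{\max}$ is FPT and that the
other objectives are XALP-complete. XALP-hardness implies W[$t$]-hardness for
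all $t$~\cite{XALP}.

\paragraph{The number of numbers:}
These treewidth algorithms need the lengths to be small, whereas the
reductions without release times use polynomially many different lengths.
Neither covers, for instance, jobs of just two lengths $1$ and $n$. Following
Fellows, Gaspers, and Rosamond~\cite{FGR}, we therefore count distinct values.
We write $\np$ and $\nr$ for the numbers of distinct processing times and
release times.

\subsection*{Our results}

Let $\varphi=(1+\sqrt5)/2$. On the positive side, we minimize any objective
$\sum_jf_j(C_j)$ or $\max_jf_j(C_j)$ with non-decreasing $f_j$ using
\[
  (\nr\cdot tw\cdot\log n)^{O(\varphi^{2\np}\,tw)}\cdot n
\]
arithmetic operations and evaluations of the $f_j$ (Theorem~\ref{thm:alg}).
Hence all standard objectives are FPT in $tw+\np+\nr$, with numbers in binary.

On the negative side, we show that the doubly exponential dependence on $\np$
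is needed, base $\varphi^2$ included, unless $\mathrm{XALP}\subseteq
\mathrm{FPT}$. Restrict the $n$-job instances to those with $\np\le P(n)$ and
$\nr\le R(n)$. Table~\ref{tab} gives the complexity of the restricted problems
(Theorem~\ref{thm:main}). Its first two rows are tight, so there the threshold
for $P$ is determined up to an additive constant. The last row leaves an
additive gap of $O(\log\log\log n)$ in~$P$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Objective & FPT if & XALP-complete if\\ \hline\hline
all but $C_{\max}$ & $\varphi^{2P}\log(R\log n)=o(\log n)$
 & $\varphi^{2P}\log(R\log n)=\Omega(\log n)$\\ \hline
$C_{\max}$, $R\ge\log n$ & $\varphi^{2P}\log\log n=o(\log n)$
 & $\varphi^{2P}\log\log n=\Omega(\log n)$\\ \hline
$C_{\max}$, $R\le\log n$ & $\varphi^{2P}\log\log n=o(\log n)$
 & $\varphi^{2P}\log(2R)=\Omega(\log n)$
\end{tabular}
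\medskip
\caption{The standard objectives, parameterized by treewidth, with at most
$P=P(n)$ processing times and $R=R(n)$ release times. The functions $P,R$ are
logspace computable, $o(\cdot)$ is effective, and completeness is for unary
input.}
\label{tab}
\end{table}

The treewidth classification of~\cite{BHL} consists of the cases
$(P,R)=(1,1)$, $(1,n)$, and $(n,1)$. Without release times, we find that every
standard objective stays FPT up to $(1-\varepsilon)\log_{\varphi^2}\log n$
lengths of any magnitude, and is XALP-complete already with
$\log_{\varphi^2}\log n\approx0.72\log\log n$ lengths. Near the threshold we
also obtain problems that are FPT for pathwidth and XALP-complete for
treewidth (Corollary~\ref{cor:tight}). A separation of this kind is known for
\textsc{Grundy Coloring}~\cite{Belmonte}, but does not occur in the
classification of~\cite{BHL}.

Our algorithm starts from the link between minimal schedules and Grundy
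numbers used in~\cite{BHL}. We apply it once for each job length, and obtain a
Fibonacci recurrence for the logarithm of the number of relevant start times.
Our reduction realizes the same recurrence. It repeatedly trades precise time
windows for paths of jobs with less precise windows. The few window endpoints
that remain are then removed with gadgets adapted from~\cite{BHL,KS}.

\section{Preliminaries}

Logarithms are binary unless a base is shown. We assume that $n\ge4$ and that
$G$ has an edge. A bound $a(n)=o(b(n))$ is always meant effectively: from $k$
one can compute a point beyond which $a(n)\le b(n)/k$. The Fibonacci numbers
are $F_1=F_2=1$ and $F_{t+1}=F_t+F_{t-1}$. They satisfy
$\varphi^{t-2}\le F_t\le\varphi^{t-1}$.

\paragraph{Minimal schedules:}
As in~\cite{BHL}, a feasible schedule is \emph{minimal} if no single job can
be moved to any earlier time without losing feasibility. For non-decreasing
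costs, some optimal schedule is minimal. In a minimal schedule,
\begin{equation}\label{eq:ground}
\text{each job starts at its release time or when a neighbor completes,}
\end{equation}
since otherwise it could start one unit earlier. This is a standard way to
restrict start times (cf.~\cite{Trees}).

\paragraph{Grundy numbers:}
A proper coloring by positive integers is \emph{greedy} if each vertex has a
neighbor of every color smaller than its own. The \emph{Grundy number} is the
largest number of colors in a greedy coloring.

\begin{lemma}[\cite{TP,DJW}]\label{lem:grundy}
The Grundy number of an $n$-vertex graph of treewidth $tw$ and pathwidth $pw$
is at most $tw\log n+1$ and at most $8(pw+1)$.
\end{lemma}

\paragraph{XALP-completeness:}
We reduce from \textsc{Precoloring Extension}. Its input is a graph $H$, an
integer $k$, and a proper coloring $\chi$ of some vertices of $H$ with colors
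$1,\ldots,k$. The question is whether $\chi$ extends to a proper $k$-coloring
of $H$. We write $N$ for the number of vertices of $H$ and assume $k\le N$, as
otherwise the answer is yes. Parameterized by treewidth, the problem is
XALP-complete under parameterized logspace reductions~\cite{XALP}. For unary
input, the decision version of \threefield{P_n}{conc,r_j\ge0}{\ast}
parameterized by treewidth is in XALP for every standard
objective~\cite[Corollary~1]{BHL}.

\paragraph{Tree decomposition dynamic programming:}
We use the textbook coloring algorithm~\cite{Cygan}, with start times as
colors. A \emph{step} is an elementary operation, an arithmetic operation, or
an evaluation of some $f_j$.

\begin{lemma}\label{lem:dp}
Given a set $A$ of at least two integers, one can minimize $\sum_jf_j(C_j)$ or
$\max_jf_j(C_j)$ over all feasible schedules with start times in $A$ in
$|A|^{O(tw)}n$ steps.
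\end{lemma}

\begin{proof}
Compute a tree decomposition of width at most $2tw+1$ in time
$2^{O(tw)}n$~\cite{Korhonen}, and make it nice with an empty root bag. For
each node and each assignment of start times to its bag, store the least cost
of the jobs already forgotten, over all feasible extensions of the assignment
to these jobs. Store $\infty$ if the assignment violates a release time or a
conflict inside the bag. Otherwise, an introduce node copies the entry of its
child, and a join node combines two entries by sum or maximum. A node that
forgets $j$ combines the entry of its child with $f_j(S_j+p_j)$ and minimizes
over $S_j\in A$. \qed
\end{proof}

\section{Few Processing Times}

In this section we construct a small set that contains all start times of all
minimal schedules. Let $\Gamma$ be an integer that bounds the Grundy number of
every subgraph of $G$, and put $\gamma=2\Gamma+1$. Both bounds of
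Lemma~\ref{lem:grundy} can be used, as neither grows when we pass to a
subgraph.

Fix a minimal schedule and an integer $q\ge1$. Call a job \emph{short} if its
length is at most $q$, and \emph{long} otherwise. An \emph{event} is the
release time of any job or the completion time of a long job. Let $e(j)$ be
the last event that is at most $S_j$. Note that $r_j\le e(j)$.

\begin{lemma}\label{lem:local}
Every job $j$ satisfies $S_j<e(j)+\gamma q$.
\end{lemma}

\begin{proof}
Fix an event $e$. For $s\ge1$, let $J_s$ be the set of short jobs $j$ with
$e(j)=e$ and $e+2(s-1)q\le S_j<e+2sq$. We claim that each $j\in J_s$ has a
neighbor in $J_{s'}$ whenever $1\le s'<s$.

Put $t=e+(2s'-1)q$. Then $r_j\le t$ and $t+p_j\le e+2s'q\le S_j$. Job $j$
cannot be moved to start at $t$, so a neighbor $j'$ of $j$ runs at some time
in $[t,t+p_j)$. As $j'$ starts before $j$, feasibility gives $C_{j'}\le S_j$.
Also $C_{j'}>t>e$. There is no event in $(e,S_j]$, so $j'$ is short. Thus
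$t-q<S_{j'}<t+q$, and $j'\in J_{s'}$ as claimed.

Take the subgraph induced by $\bigcup_sJ_s$ and delete all edges inside the
sets $J_s$. By the claim, these sets form a greedy coloring of the result. So
$J_s$ is empty for $s>\Gamma$, and each short job has $S_j<e(j)+2\Gamma q$.

By~\eqref{eq:ground}, a long job $j$ starts at an event or when a short job
$j'$ completes. In the first case $S_j=e(j)$. In the second,
$S_j<e(j')+2\Gamma q+q\le e(j)+\gamma q$. \qed
\end{proof}

Let $q_1>\cdots>q_h$ be the distinct processing times, so $h=\np$. Let $A_0$
be the set of release times, and put $a_0=\nr$ and $b_0=1$. For
$i=1,\ldots,h$ define
\begin{gather*}
b_i=(\gamma+1)\,a_{i-1}b_{i-1},\qquad a_i=a_{i-1}b_i,\\
A_i=\{x+mq_i: x\in A_{i-1},\ m\in\{0,\ldots,b_i-1\}\}.
\end{gather*}
Then $|A_i|\le a_i$. A \emph{chain} of a schedule is a set of jobs whose
processing intervals are pairwise disjoint. Its jobs need not be adjacent
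in~$G$.

\begin{lemma}\label{lem:chain}
In a minimal schedule, every chain has fewer than $b_i$ jobs of length at
least $q_i$, for each $i\in\{1,\ldots,h\}$. Moreover, all start times lie
in~$A_h$.
\end{lemma}

\begin{proof}
We use induction on $i$, and define long jobs and events with $q=q_i$. Take
any job $j_0$. As long as $e(j_s)$ is not a release time, let $j_{s+1}$ be a
long job that completes at $e(j_s)$. Start times decrease along this sequence,
so it ends with some job $j_m$. The jobs $j_1,\ldots,j_m$ form a chain of long
jobs. By induction, $m<b_{i-1}$, and for each $l<i$ fewer than $b_l$ of them
have length $q_l$. (For $i=1$ there are no long jobs, and $m=0$.) Now
\[
S_{j_0}=\Big(e(j_m)+\sum_{s=1}^m p_{j_s}\Big)
        +\sum_{s=0}^m\big(S_{j_s}-e(j_s)\big).
\]
The first term lies in $A_{i-1}$. By Lemma~\ref{lem:local}, the second lies in
$[0,b_{i-1}\gamma q_i)$. So all start times are covered by at most $a_{i-1}$
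half-open intervals of length $b_{i-1}\gamma q_i$. In a chain, jobs of length
at least $q_i$ start at least $q_i$ apart. Their number is therefore at most
$\gamma a_{i-1}b_{i-1}<b_i$.

Repeated use of~\eqref{eq:ground} writes each start time as a release time
plus the total length of a chain. This chain has fewer than $b_i$ jobs of
length $q_i$ for each $i$, so the start time is in $A_h$. \qed
\end{proof}

\begin{lemma}\label{lem:size}
$|A_h|\le\lambda^{F_{2h+2}}$, where $\lambda=(\gamma+1)\nr$.
\end{lemma}

\begin{proof}
Put $x_{2i}=(\gamma+1)b_i$ and $x_{2i+1}=(\gamma+1)a_i$. Then
$x_0,x_1\le\lambda$, and both recurrences become $x_t=x_{t-1}x_{t-2}$. Hence
$x_t\le\lambda^{F_{t+1}}$, and $|A_h|\le x_{2h+1}$. \qed
\end{proof}

\begin{theorem}\label{thm:alg}
For non-decreasing functions $f_j$, the problems
\threefield{P_n}{conc,r_j\ge0}{\sum f_j(C_j)} and
\threefield{P_n}{conc,r_j\ge0}{\max f_j(C_j)} can be solved in
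\[
(\nr\cdot tw\cdot\log n)^{O(\varphi^{2\np}tw)}\,n
\ \le\ 2^{O(\varphi^{2\np}tw\,(\np+\log(\nr tw)))}\,n^2
\]
steps. Given a path decomposition of width $pw$,
$(2\nr\cdot pw)^{O(\varphi^{2\np}pw)}n$ steps suffice. For $C_{\max}$, all
these bounds hold with $1$ in place of $\nr$.
\end{theorem}

\begin{proof}
Obtain $\Gamma$ from Lemma~\ref{lem:grundy}, using the width of an approximate
tree decomposition~\cite{Korhonen} or of the given path decomposition. List
$A_h$ and apply Lemma~\ref{lem:dp}. The result is optimal by
Lemma~\ref{lem:chain}, and Lemma~\ref{lem:size} bounds the number of steps.
The displayed inequality follows from $(\log n)^K\le K^Kn$, which holds since
$y\le2^y$ for $y=(\log n)/K$.

For $C_{\max}$ we reverse time, as done in~\cite{BHL} for unit jobs. The
reflection $t\mapsto T-t$ maps the feasible schedules of makespan at most $T$
bijectively to the schedules that are feasible for zero release times and have
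$\max_j(C_j+r_j)\le T$. So it suffices to minimize the latter quantity. \qed
\end{proof}

All start times considered have polynomially many bits, since in $A_i$ we may
also require $m\le n$. For the standard objectives a step thus takes
polynomial time, even for binary input.

\section{Hardness with Few Processing Times}

Our reductions pass through a feasibility problem. A \emph{window instance}
has a conflict graph, and for each job $v$ a length $p_v>0$ and a
\emph{window} $[r_v,d_v]$ with $d_v-r_v\ge p_v$. We call $d_v$ the
\emph{deadline} of $v$. The instance is \emph{feasible} if every job can be
run inside its window so that adjacent jobs do not overlap. For now, lengths
and times may be fractional, and times may be negative. If all data are
integers, rounding all start times down preserves feasibility.

\subsection{Coarsening the windows}

A release time can be enforced by a path of jobs that have to run one after
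the other. Only the first of them needs an exact release time. The other
constraints need only be precise enough to fix the order.

\begin{lemma}\label{lem:path}
Let $v$ be a job of a window instance, and let $\tau_0<\cdots<\tau_\ell=r_v$
with $\ell\ge1$. Add new jobs $u_1,\ldots,u_\ell$, where $u_s$ has length
$\tau_s-\tau_{s-1}$ and $u_1$ has release time $\tau_0$. Write $u_{\ell+1}=v$.
For $s=1,\ldots,\ell$, add the edge $\{u_s,u_{s+1}\}$, choose
$x_s\le\tau_s\le y_s$ with
\begin{equation}\label{eq:order}
y_s-x_s<p_{u_s}+p_{u_{s+1}},
\end{equation}
and set the deadline of $u_s$ to $y_s$ and the release time of $u_{s+1}$ to
$x_s$. In particular, $r_v$ is replaced by $x_\ell$. The new instance is
feasible if and only if the old one is.
\end{lemma}

\begin{proof}
A schedule of the old instance is extended by running $u_s$ in
$[\tau_{s-1},\tau_s)$. Conversely, take a schedule of the new instance. If
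$u_{s+1}$ ran before $u_s$, both would run inside $[x_s,y_s]$,
contradicting~\eqref{eq:order}. So the order is $u_1,\ldots,u_\ell,v$, and $v$
starts no earlier than $\tau_0+\sum_{s=1}^{\ell}p_{u_s}=\tau_\ell$. \qed
\end{proof}

Negating all times exchanges release times and deadlines. The lemma therefore
has a \emph{mirror image} that replaces the deadline of $v$.

\begin{lemma}\label{lem:coarse}
Given an instance $(H,k,\chi)$ of \textsc{Precoloring Extension} and an
integer $c$ with $1\le c\le\log N$, one can construct in $O(\log N)$ space an
equivalent window instance with integer data such that:
\begin{enumerate}
\item its conflict graph is $H$ with pendant trees attached;
\item it has $h$ distinct lengths, where $c\,\varphi^{2h}\le7\log N$;
\item all window endpoints lie in $\{0,U,2U,\ldots,MU\}$, where $U$ is an
integer and $M=264\cdot4^c$;
\item the number of jobs and $MU$ are $N^{O(1)}$, with an exponent independent
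of $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h\ge1$ be least with $cF_{2h}\ge\log N$. If $h\ge2$, then
$c\varphi^{2h-4}\le cF_{2h-2}<\log N$. If $h=1$, we use $c\le\log N$. In both
cases $c\varphi^{2h}\le7\log N$.

\smallskip\noindent\emph{Lengths and grids.}
For $t\ge1$ let $g_t=2^{-cF_t-t}$. Each ratio $g_t/g_{t+1}$ is a power of two
and at least $2$, and
\begin{equation}\label{eq:fib}
g_{t-1}\,g_t/g_{t+1}=2^{2-t}\qquad(t\ge2).
\end{equation}
Put $\alpha_i=g_{2i+1}$ for $i\ge0$. The job lengths are
\[
q_i=g_{2i}+g_{2i+1}\qquad(1\le i\le h).
\]
Thus $q_i$ is an odd multiple of $\alpha_i$, and $g_{2i}<q_i<2g_{2i}$. Let
\[
Z_i=\{x+mq_i:\ x\in\alpha_{i-1}\Z,\ m\in\Z,\ 0\le mq_i<\alpha_{i-1}\}.
\]
We have $\alpha_{i-1}\Z\subseteq Z_i\subseteq\alpha_i\Z$. Rounding a real
number down to $Z_i$, or up to $-Z_i$, changes it by less than $q_i$. Call a
job $v$
\begin{itemize}
\item \emph{$i$-fine} if $p_v=q_i$ and $r_v,d_v\in\alpha_i\Z$, and
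\item \emph{$i$-coarse} if $r_v\in Z_i$ and $d_v\in-Z_i$, whatever its length.
\end{itemize}
Both notions are preserved when time is negated.

\smallskip\noindent\emph{The initial instance.}
Take $H$ as the conflict graph, and give every job length $q_h$. The window of
$v$ is $[(\chi(v)-1)q_h,\chi(v)q_h]$ if $v$ is precolored, and $[0,kq_h]$
otherwise. An extension of $\chi$ clearly gives a schedule. Conversely, a
schedule gives the extension $v\mapsto\lfloor S_v/q_h\rfloor+1$. All jobs are
$h$-fine. All windows lie in $[0,1]$, because $kq_h\le N2^{-cF_{2h}}\le1$.

We now perform rounds $t=2h,2h-1,\ldots,2$. In a round, we apply
Lemma~\ref{lem:path} and then its mirror image to each job $v$ present at the
start of the round. We describe the first application; the second is the same
with time negated.

\smallskip\noindent\emph{Round $t=2i$.}
Before this round each job is $i$-fine or $i$-coarse. After it, each job will
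be $i$-coarse.

We have $r_v\in\alpha_i\Z$. As $q_i/\alpha_i$ is odd and
$\alpha_{i-1}/\alpha_i$ is a power of two, there is an
$\ell\in\{1,\ldots,\alpha_{i-1}/\alpha_i\}$ with
$r_v-\ell q_i\in\alpha_{i-1}\Z$. Use a path of $\ell$ jobs of length $q_i$, so
that $\tau_0\in\alpha_{i-1}\Z\subseteq Z_i$. Obtain $x_s$ by rounding $\tau_s$
down to $Z_i$, and $y_s$ by rounding it up to $-Z_i$. Then $y_s-x_s<2q_i$.
This gives~\eqref{eq:order} provided that $p_v=q_i$, and so we treat only the
jobs of length $q_i$ in this round. All other jobs are $i$-coarse already, and
are skipped.

\smallskip\noindent\emph{Round $t=2i+1$.}
Before this round each job is $(i+1)$-coarse. After it, each job will be
$i$-fine or $i$-coarse.

Write $r_v=x+mq_{i+1}$ with $x\in\alpha_i\Z$ and $0\le m<\alpha_i/q_{i+1}$.
Use a path of $\ell=2m+1$ jobs with lengths
$q_i,q_{i+1},q_i,\ldots,q_{i+1},q_i$. Then
$\tau_0=x-(m+1)q_i\in\alpha_i\Z$. Round $\tau_s$ as follows:
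\begin{itemize}
\item for odd $s$, down to $Z_i$ to get $x_s$, and up to $\alpha_i\Z$ to get
$y_s$;
\item for even $s$, down to $\alpha_i\Z$ to get $x_s$, and up to $-Z_i$ to get
$y_s$.
\end{itemize}
In both cases $y_s-x_s<q_i+\alpha_i$. Since $x_s$, $y_s$, and $q_i$ are
multiples of $\alpha_i$, it follows that $y_s-x_s\le q_i$. One of $u_s$ and
$u_{s+1}$ has length $q_i$, so~\eqref{eq:order} holds. The new jobs in odd
positions are $i$-fine, and those in even positions are $i$-coarse. As $\ell$
is odd, the new release time of $v$ is in $Z_i$. So $v$ is $i$-coarse after
the mirrored application.

\smallskip\noindent\emph{The final windows.}
In an even round $t$, a path has at most $g_{t-1}/g_{t+1}$ jobs, each of
length less than $2g_t$. In an odd round $t$ we have $m+1\le g_t/g_{t+1}$. A
path then has at most $2g_t/g_{t+1}\le g_{t-1}/g_{t+1}$ jobs, each of length
less than $2g_{t-1}$. By~\eqref{eq:fib}, the total length of a path of round
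$t$ is at most $2^{4-t}$ in both cases. A rounding error is less than $q_i$,
which is at most this total. Hence each endpoint created in round $t$ is
within $2^{5-t}$ of an endpoint present before the round.

As $\sum_{t\ge2}2^{5-t}=16$, all final windows lie in $[-16,17]$. After round
$2$ their endpoints are multiples of $\alpha_1=2^{-2c-3}$. Add $16$ to all
times, and multiply all times and lengths by $1/\alpha_h$. The data are now
integers, and item~3 holds with $U=\alpha_1/\alpha_h$ and
$M=33/\alpha_1=264\cdot4^c$. Items~1 and~2 are clear.

\smallskip\noindent\emph{Size and space.}
We have $\log(1/\alpha_h)=cF_{2h+1}+2h+1\le3c\varphi^{2h}\le21\log N$, so
$MU=33/\alpha_h$ is polynomial. Round $t$ multiplies the number of jobs by at
most $3g_{t-1}/g_{t+1}$, and
\begin{equation}\label{eq:prod}
\prod_{t=2}^{2h}\frac{3g_{t-1}}{g_{t+1}}
 =3^{2h-1}\frac{g_1g_2}{g_{2h}g_{2h+1}}\le\alpha_h^{-4}\le N^{84}.
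\end{equation}
This proves item~4.

To work in logarithmic space, we name each final job by a tuple
$(v,z_{2h},\ldots,z_2)$. It is read from left to right, starting at the vertex
$v$ of $H$. The entry $z_t=0$ means that we stay at the current job. The entry
$z_t=s>0$ (or $z_t=-s$) means that we move $s$ steps along the path that round
$t$ attached for its release time (or deadline). By~\eqref{eq:prod}, a tuple
has $O(\log N)$ bits. One pass over the tuple tests whether it names a job,
and finds the length and window of that job. The pass stores only the data of
the current job, which are bounded multiples of $\alpha_h$, and finds $\ell$
by trying all values. The edges outside $H$ join each new job to the job
obtained by moving the last non-zero entry of its tuple one step towards zero.
So the instance can be written out by enumerating all tuples. \qed
\end{proof}

In the rest of this section, $W$ is the instance of Lemma~\ref{lem:coarse},
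$n_0$ is its number of jobs, and $T=MU$. Each window has the form $[aU,bU]$
with $0\le a<b\le M$. We say that $W$ \emph{reduces} to an objective if we can
construct an equivalent decision instance for that objective in $O(\log N)$
space. The number of jobs and all numbers must be $N^{O(1)}$, and the
treewidth at most $tw(H)+O(1)$, with absolute constants.

\subsection{Maximum lateness and weighted makespan}

\begin{lemma}\label{lem:lmax}
$W$ reduces to $L_{\max}$ and to $WC_{\max}$, with at most $h+1$ lengths and
$M+1$ release times. If $M^2\le\log N$, all release times can be made zero.
\end{lemma}

\begin{proof}
Take the deadlines as due dates and ask whether $L_{\max}\le0$. To remove the
release times, we use the binomial trees of~\cite[Section~3]{BHL}. For
$1\le s\le M$, the root of $B_s$ has length $U$ and due date $sU$, and is
adjacent to the roots of copies of $B_1,\ldots,B_{s-1}$. By induction, $B_s$
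has exactly one schedule that meets all due dates, and in it the root runs in
$[(s-1)U,sU)$. A release time $aU$ can thus be replaced by edges to the roots
of new copies of $B_1,\ldots,B_a$. These have fewer than $2^M\le N$ jobs in
total.

For $WC_{\max}$, replace each due date $d_j\in\{1,\ldots,T\}$ by the weight
$w_j=\lfloor T^2/d_j\rfloor$. As $w_j\ge d_j$, we have
$w_jd_j\le T^2<(w_j+1)d_j\le w_j(d_j+1)$. So $w_jC_j\le T^2$ if and only if
$C_j\le d_j$. \qed
\end{proof}

\subsection{The makespan objective}

\begin{lemma}\label{lem:cmax}
If $M^2\le\log N$, then $W$ reduces to $C_{\max}$ with at most $h+1$ lengths
and $M+1$ release times. If $c=1$, then $W$ reduces to $C_{\max}$ with at most
$h+1056$ lengths and zero release times.
\end{lemma}

\begin{proof}
For the first claim, reflect the $L_{\max}$ instance of Lemma~\ref{lem:lmax}
that has zero release times. That is, release job $j$ at $T-d_j$, and ask for
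makespan at most $T$.

For the second claim we have $M=1056$, and we use a variant of the delimiter
jobs of~\cite[Section~4.1]{BHL}. For $1\le s<M$, add a job $\beta_s$ of length
$sU$ and a job $\beta'_s$ of length $T-sU$. Make $\beta_s$ adjacent to
$\beta'_s$ and, if $s<M-1$, to $\beta'_{s+1}$. Replace the window $[aU,bU]$ of
each job of $W$ by an edge to $\beta_a$ (if $a>0$) and an edge to $\beta'_b$
(if $b<M$). The treewidth grows by less than $2M$.

In a schedule of makespan at most $T$, each pair $\beta_s,\beta'_s$ fills
$[0,T)$. After reflecting the schedule if necessary, $\beta_1$ starts at $0$.
If $\beta_s$ starts at $0$, then $\beta'_{s+1}$ does not, and so $\beta_{s+1}$
does. Hence every $\beta_s$ runs in $[0,sU)$ and every $\beta'_s$ in $[sU,T)$.
This placement has no conflicts among the new jobs, and it confines the jobs
of $W$ exactly to their windows. \qed
\end{proof}

\subsection{Total completion time}

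As in~\cite[Section~4.2]{BHL}, we make it expensive to leave a window by
attaching many copies of a gadget. A \emph{blocker} for an interval $I$ is an
instance whose conflict graph is a rooted tree, and whose root runs exactly in
$I$ in every schedule that minimizes $\sum C_j$.

\begin{lemma}\label{lem:sum}
$W$ reduces to $\sum C_j$ with at most $h+2$ lengths and $M+1$ release times.
If $M^2\le\log N$, all release times can be made zero.
\end{lemma}

\begin{proof}
Let $X=n_0T+1$. For a job $v$ of $W$ with window $[aU,bU]$, consider the
intervals $[(s-1)U,sU)$ for $1\le s\le a$, and the interval $[bU,bU+X)$. For
each of them add $X$ copies of a blocker, with roots adjacent to $v$. Then
drop the window of $v$. The budget is $n_0T$ plus the sum of the optima of all
added blockers.

A feasible schedule of $W$, together with optimal schedules of the blockers,
is feasible and meets the budget. Conversely, take a schedule that meets the
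budget. Then fewer than $X$ blockers are scheduled suboptimally, and $C_v<X$
for each job $v$ of $W$. Among any $X$ copies, one is thus scheduled
optimally. So $v$ avoids $[0,aU)$ and $[bU,bU+X)$, and as $C_v<X$, it runs
inside its window.

It remains to supply the blockers. With release times, a single job of length
$|I|$ released at the left end of $I$ is a blocker for $I$. Without them, we
use trees in the style of Kubicka and Schwenk~\cite{KS}. The root of $D_s$ has
length $U$, and is adjacent to the roots of $s$ copies of each of
$D_1,\ldots,D_{s-1}$.

We show by induction that $D_s$ is a blocker for $[(s-1)U,sU)$. An optimal
schedule is minimal, so by~\eqref{eq:ground} all its times are multiples of
$U$. Compare it with the feasible schedule in which the root completes at $sU$
and all subtrees are optimal. Completing the root later costs strictly more.
Completing it at $s'U$ with $s'<s$ saves less than $sU$, and loses at least
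$U$ in each of the $s$ copies of $D_{s'}$. So the root completes at $sU$.

For $[bU,bU+X)$, take a root of length $X$ adjacent to the roots of $X$ copies
of $D_b$. It can start at $bU$ with all subtrees optimal, and a later start
costs strictly more. An earlier start saves at most $bU<X$. But the root then
overlaps $[(b-1)U,bU)$, and each of the $X$ copies loses at least $1$.

The only new lengths are $U$ and $X$. Since $|D_s|\le s^2|D_{s-1}|$, we have
$|D_s|\le M^{2M}\le2^{M^2}\le N$ for $s\le M$. A job of $D_s$ is named by its
path from the root in $O(M\log M)=O(\log N)$ bits, so logarithmic space
suffices. \qed
\end{proof}

\section{The Threshold}

Let $P$ and $R$ be integer functions with $1\le P(n),R(n)\le n$ that are
computable in $O(\log n)$ space. A \emph{$(P,R)$-instance} is an instance with
$\np\le P(n)$ and $\nr\le R(n)$, where $n$ is its number of jobs.

\begin{theorem}\label{thm:main}
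Consider \threefield{P_n}{conc,r_j\ge0}{\ast} on $(P,R)$-instances,
parameterized by treewidth.
\begin{enumerate}
\item For every standard objective other than $C_{\max}$, the problem is FPT
if $\varphi^{2P(n)}\log(R(n)\log n)$ is $o(\log n)$, and XALP-complete if this
quantity is $\Omega(\log n)$.
\item For $C_{\max}$, it is FPT if $\varphi^{2P(n)}\log\log n=o(\log n)$, and
XALP-complete if $\varphi^{2P(n)}\log(2\min\{R(n),\log n\})=\Omega(\log n)$.
\end{enumerate}
The algorithms allow binary input, and completeness is for unary input. For
$R=1$, the hard instances have zero release times.
\end{theorem}

\begin{proof}
Under either condition for tractability, Theorem~\ref{thm:alg} uses at most
$2^{tw^2\cdot o(\log n)}n$ steps. This is at most $n^2$ once $n$ exceeds a
computable function of $tw$. For smaller $n$, the number of steps is bounded
by a computable function of $tw$. Membership in XALP is known~\cite{BHL}.

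We prove hardness for $C_{\max}$, $WC_{\max}$, $L_{\max}$, and $\sum C_j$. The
other standard objectives contain $L_{\max}$ or $\sum C_j$ as a special case.
Let $\Lambda(n)=2\min\{R(n),\log n\}$ for $C_{\max}$, and
$\Lambda(n)=R(n)\log n$ otherwise. Fix $\varepsilon>0$ with
$\varphi^{2P(n)}\log\Lambda(n)\ge\varepsilon\log n$ for all large $n$.

Given $(H,k,\chi)$, we build an instance with exactly $n=N^\eta$ jobs. The
integer constant $\eta$ is chosen so that all our constructions have at most
$N^\eta$ jobs, and $\varepsilon\eta\ge476\,\varphi^{2\cdot1056}$. We reach
exactly $n$ jobs by adding isolated copies of a job of $H$, which creates no
new values. For $\sum C_j$, we raise the budget by $r_j+p_j$ for each copy.
For the other objectives the answer is unchanged, as each job fits in its
window. Put
\[
c_R=\lfloor(\log R(n))/11\rfloor,\qquad c_L=\lfloor(\log\log N)/22\rfloor.
\]
Instances of bounded size can be solved directly, so we may assume that $N$ is
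large, and in particular that $c_L\ge\max\{1,\log\eta\}$. Then
\begin{equation}\label{eq:c}
\log R(n)\le11(c_R+1),\qquad\log\log n\le23(c_L+1).
\end{equation}
For $c\ge1$ we have $M+1\le2^{11c}$. So $c\le c_R$ implies $M+1\le R(n)$, and
$c\le c_L$ implies $M^2\le\log N$.

Suppose first that the objective is not $C_{\max}$ and that $R(n)\ge N^3$.
Here unit jobs suffice, essentially as in~\cite[Section~5]{BHL}. Take $H$ with
unit jobs and windows $[\chi(v)-1,\chi(v)]$ or $[0,k]$. Apply the
constructions with release times from Lemmas~\ref{lem:lmax} and~\ref{lem:sum},
with $U=1$ and $M=k$. In the latter, replace the interval $[b,b+X)$ by the
intervals $[t,t+1)$ with $b\le t<X$. The proof is unaffected, since $C_v<X$.
The result has one length and at most $Nk+1\le N^3$ release times.

In all other cases we apply Lemma~\ref{lem:coarse} with the following $c$,
which satisfies $1\le c\le\log N$.
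\begin{itemize}
\item If the objective is not $C_{\max}$, let $c=\max\{c_R,c_L\}$. Use
Lemma~\ref{lem:lmax} or~\ref{lem:sum}, with zero release times if $c=c_L$.
\item For $C_{\max}$ with $c_R\ge1$, let $c=\min\{c_R,c_L\}$, and use the
first part of Lemma~\ref{lem:cmax}.
\item For $C_{\max}$ with $c_R=0$, let $c=1$, and use the second part of
Lemma~\ref{lem:cmax}.
\end{itemize}
Each time we get at most $R(n)$ release times and at most $h+1056$ lengths.
By~\eqref{eq:c}, we also have $\log\Lambda(n)\le34(c+1)\le68c$ each time.
Together with $c\varphi^{2h}\le7\log N$, this gives
\[
\varphi^{2P(n)}\ \ge\ \frac{\varepsilon\eta\log N}{68c}
\ \ge\ \frac{\varepsilon\eta}{476}\,\varphi^{2h}\ \ge\ \varphi^{2(h+1056)}.
\]
So $h+1056\le P(n)$, and we have built a $(P,R)$-instance. The reduction is a
composition of a constant number of logspace computations, and it raises the
treewidth by at most a constant. \qed
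\end{proof}

For fixed treewidth and zero release times, Theorem~\ref{thm:alg} takes
$2^{O(\np\varphi^{2\np})}n^2$ steps. We conclude by showing that this exponent
is optimal among algorithms whose polynomial factor is independent of the
treewidth, and that pathwidth behaves differently. We write $|I|$ for the
input size.

\begin{corollary}\label{cor:tight}
The following hold for \threefield{P_n}{conc}{\sum C_j}, with zero release
times.
\begin{enumerate}
\item If $P(n)=\log_{\varphi^2}(\log n/\log\log n)+O(1)$, then on unary
$(P,1)$-instances the problem is XALP-complete parameterized by treewidth, and
FPT parameterized by the width of a given path decomposition.
\item Unless $\mathrm{XALP}\subseteq\mathrm{FPT}$, no algorithm solves it in
time $2^{f(tw)\psi(\np)}|I|^{O(1)}$ with $f$ computable and
$\psi(x)=o(x\varphi^{2x})$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $P$ as in item~1 we have $\varphi^{2P(n)}=\Theta(\log n/\log\log n)$. So
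Theorem~\ref{thm:main} gives completeness. The pathwidth bound of
Theorem~\ref{thm:alg} is $2^{pw^2\cdot o(\log n)}n$, which is FPT time as
before. Moreover, $P(n)\varphi^{2P(n)}=O(\log n)$, and so
$\max_{x\le P(n)}\psi(x)=o(\log n)$. An algorithm as in item~2 would thus
solve the XALP-complete problem of item~1 in FPT time. \qed
\end{proof}

\section{Discussion}

We have determined how many distinct processing times and release times can be
allowed before concurrency constrained scheduling stops being FPT
parameterized by treewidth. The bounds match for seven of the eight standard
objectives, and for the makespan when $\log n$ release times are allowed.

Two questions remain open. The first concerns the makespan with fewer release
times, and in particular \textsc{Interval Chromatic Number}. There, our two
conditions differ by a factor $\log\log n$ in $\varphi^{2P}$. This factor
comes from the Grundy number, and it may be avoidable for the makespan, as it
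is for unit jobs. The second is the threshold for pathwidth. The trees of
Lemma~\ref{lem:coarse} consist of $2h-1$ nested levels of paths, so our
reduction does not keep the pathwidth bounded. Many more lengths may be
tractable for that parameter.

\end{document}
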